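# THE ARROW–HURWICZ GRADIENT METHOD WITH A LARGE EXPONENT: CONDITIONS FOR CONVERGENCE WITHOUT A SADDLE POINT

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Throughout, $X\in\mathbb R^n$ and $Y\in\mathbb R^m$, vector inequalities are read componentwise, and a prime denotes transposition. Let $g,f_1,\dots,f_m$ be twice continuously differentiable on $\mathbb R^n$, with $f_j>0$. The problem is to

$$\text{maximize } g(X)\quad\text{subject to } X\ge0,\quad f_j(X)\le1\quad(j=1,\dots,m).\tag{1}$$

For an exponent $p=1+\gamma\ge1$, put

$$F(X,Y)=g(X)+\sum_jY_j\{1-f_j(X)^p\}.\tag{2}$$

Arrow and Hurwicz [1] proposed to solve (1) by taking $p$ large and moving $X$ up, and $Y$ down, the gradient of $F$. Their theorem covers any analytic function linear in $Y$. It states that $X(t)$ converges, and that the limit points of the process are saddle points, under three conditions: the process starts near a saddle point, the Hessian in the interior components of $X$ is negative definite there, and complementarity is strict.

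Later convergence theorems for this process also rest on a saddle point. Convergence in the large has been established for concave-convex functions under various strictness conditions [2]–[5]. Exponential rates are known for flows of the quadratically augmented Lagrangian, for convex problems or locally under regularity assumptions [6], [7]. For nonconcave problems the usual course is first to create a local saddle point by modifying the Lagrangian [8]–[11]. With the function (2) this can be impossible. Section 6 gives a problem whose solution satisfies the standard second-order sufficient condition, while $F$ has no saddle point, even a local one, for any $p$.

We prove two theorems about the unaltered process with $p$ fixed and sufficiently large. Neither assumes concavity or a saddle point.

Theorem 1 gives local convergence of both $X$ and $Y$ under the second-order sufficient condition at a single multiplier. It needs no strict complementarity and no constraint qualification. The convergence is exponential if that multiplier is relatively interior to the set of multipliers.

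Theorem 2 removes the need to start near a solution. It assumes a compact level set of the largest constraint violation, on which that violation can always be reduced to first order. It also assumes finitely many Kuhn–Tucker points, each satisfying one of two regularity conditions. The process then converges to a Kuhn–Tucker point from every $X(0)$ in a prescribed lower level set and every $Y(0)$ in a prescribed bounded set.

The closest results known to me concern other methods. Fernández and Solodov [12] prove local convergence under the second-order condition alone for the method of multipliers. That method solves an optimization problem at each step, and its Lagrangian does have a local saddle point [10]. The flows of [13] and [14] approach Kuhn–Tucker points of nonconcave problems from a distance, but they solve a quadratic program at each instant.

## 2. Description of the Gradient Method.

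Write

$$c_j=\log f_j,\qquad u_j=e^{pc_j}-1,\qquad \lambda_j=pY_je^{pc_j},\qquad H(X,\lambda)=\nabla^2g-\sum_j\lambda_j\nabla^2c_j .$$

Then $F_X=\nabla g-\sum\lambda_j\nabla c_j$, $F_Y=-u$, and $F_{XX}=H-p\sum\lambda_j\nabla c_j\nabla c_j'$. The process for $Z=(X,Y)\ge0$ is

$$\dot X=\nabla g-\sum_j\lambda_j\nabla c_j+\xi,\tag{1}$$

$$\dot Y_j=u_j\ \text{ if }Y_j>0,\qquad \dot Y_j=\max(u_j,0)\ \text{ if }Y_j=0,\tag{2}$$

where $\xi_i=0$ if $X_i>0$ and $\xi_i=\max(-F_{X_i},0)$ if $X_i=0$.

We use the following result [15, Chapter III]. Let $V$ be a Lipschitz vector field and $N_\Omega$ the normal cone of a closed convex set $\Omega$. Then $\dot Z\in V(Z)-N_\Omega(Z)$ has a unique absolutely continuous solution from each point of $\Omega$. This solution is locally Lipschitz, and at every time it has a right derivative equal to the projection of $V(Z)$ on the tangent cone.

By truncating $V=(F_X,-F_Y)$, we see that (1–2) has a unique solution, which continues as long as it remains bounded. The symbols $\dot X,\dot Y$ denote right derivatives, and $v=|\dot Z|$ is the speed. Other differential relations are meant almost everywhere.

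Since $\xi'\dot X=0$ and $u_j\dot Y_j=\dot Y_j^2$, we have

$$Y_j\dot Y_j=Y_ju_j=\lambda_j/p-Y_j,\qquad \dot Y_j\ge u_j>-1,\tag{3}$$

$$\dot g=|\dot X|^2+\sum_j\lambda_j\dot c_j,\qquad \frac d{dt}(Y_ju_j)=\dot Y_j^2+\lambda_j\dot c_j,\qquad \dot F=|\dot X|^2-|\dot Y|^2 .\tag{4}$$

Since $pc_j=\log(1+u_j)$,

$$pc_j\le\dot Y_j;\qquad p|c_j|\le2|\dot Y_j|\ \text{ if }Y_j>0\text{ and }v\le\tfrac12 .\tag{5}$$

The speed, which serves as a Lyapunov function in [3] and [4], satisfies for all $s\le t$

$$v(t)^2+2p\int_s^t\sum_j\lambda_j\dot c_j^2\le v(s)^2+2\int_s^t\dot X'H\dot X.\tag{6}$$

Indeed, let $Z_\epsilon(t)=Z(t+\epsilon)$. Monotonicity of the normal cone gives
$$\tfrac d{dt}|Z_\epsilon-Z|^2\le2(Z_\epsilon-Z)'(V(Z_\epsilon)-V(Z)).$$
Integrate, divide by $\epsilon^2$, and let $\epsilon\downarrow0$ using dominated convergence. The terms in $F_{XY}$ cancel and $F_{YY}=0$, which leaves (6).

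If $\|H\|\le L$ on the interval concerned, Gronwall's inequality yields

$$v(t)\le e^{L(t-s)}v(s)\quad(s\le t),\qquad v(t)^2\le e^{2L}\int_{t-1}^tv^2 .\tag{7}$$

## 3. Theorems.

For a feasible $\bar X$, let $I=\{i:\bar X_i=0\}$, $J=\{j:c_j(\bar X)=0\}$, and $a_j=\nabla c_j(\bar X)$. A *multiplier* is a vector $\mu\ge0$, vanishing off $J$, such that
$$\nu=\sum_j\mu_ja_j-\nabla g(\bar X)$$
is non-negative and vanishes off $I$. The multipliers form a polyhedron $\Lambda$, and $\bar X$ is a *Kuhn–Tucker point* if $\Lambda$ is not empty. The rest points of the process are exactly the pairs $(\bar X,\mu/p)$ with $\mu\in\Lambda$.

The critical cone is
$$K=\{x:\ x_i\ge0\ (i\in I),\ \ a_j'x\le0\ (j\in J),\ \ \nabla g(\bar X)'x=0\}.$$
A multiplier $\mu$ satisfies the *second-order condition* if

$$x'H(\bar X,\mu)x<0\quad\text{for all }x\in K,\ x\ne0.\tag{1}$$

This is the usual sufficient condition. It is unchanged if $f_j$ replaces $c_j$ in $H$, because $\mu_ja_j'x=0$ on $K$.

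A Kuhn–Tucker point is *regular* if the $a_j$ $(j\in J)$ and the coordinate vectors with indices in $I$ are linearly independent, and its multiplier has $\mu_j>0$ on $J$ and $\nu_i>0$ on $I$. A regular point need not be a maximum.

**Theorem 1.** *Let $\bar X$ be a Kuhn–Tucker point, and let $\bar\lambda\in\Lambda$ satisfy (1). For each $\varepsilon>0$ there are $\delta>0$ and $p_0$ with the following property. If $p\ge p_0$ and $Z(0)\ge0$ lies within $\delta/p$ of $(\bar X,\bar\lambda/p)$, then the solution of (2.1–2) exists for all $t\ge0$, stays within $\varepsilon/p$ of that point, and converges to $(\bar X,\mu^*/p)$ for some $\mu^*\in\Lambda$.*

*If $\bar\lambda$ is in the relative interior of $\Lambda$, in particular if it is the only multiplier, then $\delta$ and $p_0$ can be chosen so that the convergence is exponential.*

**Theorem 2.** *Let $h=\max_jc_j$, let $b>0$, and suppose that*

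*(a) $N=\{X\ge0:h(X)\le b\}$ is compact;*

*(b) for each $X\in N$ with $h(X)\ge0$ there is a vector $d$ such that $d_i\ge0$ whenever $X_i=0$, and $\nabla c_j(X)'d<0$ whenever $c_j(X)=h(X)$;*

*(c) there are finitely many Kuhn–Tucker points, and each either is regular or satisfies (1) at all of its multipliers.*

*Then for each $b_0<b$ and $R>0$ there is $p_0$ with the following property. If $p\ge p_0$, $Z(0)\ge0$, $h(X(0))\le b_0$ and $|Y(0)|\le R$, then the solution of (2.1–2) exists for all $t\ge0$ and converges to $(\bar X,\mu^*/p)$, where $\bar X$ is a Kuhn–Tucker point and $\mu^*$ is one of its multipliers.*

At feasible points, (b) is the Mangasarian–Fromovitz condition.

## 4. Proof of Theorem 1.

We first record a consequence of (2.1) and (2.5), obtained by passing to the limit. The exponent $p\ge1$ may vary along the sequence.

(1) *If $v\to0$ and $(X,\lambda)\to(X^*,\mu^*)$ along a sequence of states, then $X^*$ is a Kuhn–Tucker point with multiplier $\mu^*$.*

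Fix a Kuhn–Tucker point $\bar X$ and put $x=X-\bar X$. Hoffman's theorem [16] bounds the distance to a non-empty polyhedron by a constant times the violation of its defining relations. Apply it to the polyhedron of pairs $(\mu,\nu)$ and the point $(\lambda,\xi)$. If $x$ is small, $\lambda$ is bounded, and $Y_j=0$ off $J$, then (2.1) gives

$$\operatorname{dist}(\lambda,\Lambda)\le C(v+|x|).\tag{2}$$

Constants written $C,C_1,\dots$ are independent of $p$.

Let $J_+$ be the set of $j$ such that $\mu_j>0$ for some multiplier, let $I_+$ be the set of $i$ such that $\nu_i>0$ for some multiplier, and let $J_0=J\setminus J_+$. Call a multiplier *$\kappa$-positive* if $\mu_j\ge\kappa$ on $J_+$ and $\nu_i\ge\kappa$ on $I_+$. Every relatively interior point of $\Lambda$ is $\kappa$-positive for some $\kappa>0$. From $\nabla g(\bar X)'x=\sum\mu_ja_j'x-\nu'x$ it follows that a vector with $x_i\ge0$ on $I$ belongs to $K$ exactly when
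$$P(x)=\sum_{J_+}(a_j'x)^2+\sum_{J_0}\max(a_j'x,0)^2+\sum_{I_+}x_i^2$$
vanishes.

By the Goldman–Tucker theorem [17], a solvable linear program has a strictly complementary pair of primal and dual solutions. Apply this to the maximization of $\nabla g(\bar X)'d$ subject to $a_j'd\le0$ on $J$ and $d_i\ge0$ on $I$. After scaling, we obtain $d$ with

$$\nabla g(\bar X)'d=0,\quad a_j'd=0\ (j\in J_+),\quad a_j'd\le-2\ (j\in J_0),\quad d_i\ge0\ (i\in I).\tag{3}$$

The proof in [1] shows that the distance to the rest point decreases. Under our hypotheses that is false, and the following lemma supplies a correction to the distance.

**Lemma.** *Let $\Gamma\subset\Lambda$ be non-empty, compact and convex, with (3.1) valid at each of its points. There is $\rho>0$ such that to each $\kappa>0$ correspond positive $r,\alpha,C,p_1$ with the following property. Let $p\ge p_1$, let $\mu$ be a $\kappa$-positive multiplier within $\rho$ of $\Gamma$, and let a solution satisfy, for $t_0\le t<T$,*

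$$|x|\le r,\quad \operatorname{dist}(\lambda,\Gamma)\le\rho,\quad pc_j\le1\text{ for all }j,\quad Y_j=0\text{ for }j\notin J.\tag{4}$$

*Put $D=\frac12(|x|^2+|Y-\mu/p|^2)$. Then there are locally Lipschitz functions $w,W$ on this interval, with $w(t_0)=v(t_0)$ and $v\le w\le C\sup v$, such that*

$$\dot W\le-\alpha|x|^2-\frac\kappa2\sum_{I_+}x_i-\frac{w^2}{p^3},\tag{5}$$

$$|W-D|\le C\Big(\frac{w\sqrt D}{p^2}+\frac{w^2+|F-g(\bar X)|}{p^3}\Big).\tag{6}$$

*If $T=\infty$, then $W-D\to0$ and $Z(t)\to(\bar X,\mu^*/p)$ for some $\mu^*\in\Lambda$.*

*Proof.* As in Debreu's lemma [18], there are $\alpha,\beta>0$ such that

$$x'H(\bar X,\mu)x\le-5\alpha|x|^2+\beta P(x)\quad\text{for }\mu\in\Gamma\text{ and }x_i\ge0\ (i\in I).\tag{7}$$

Otherwise, taking $\beta=1/\alpha\to\infty$ and a limit of unit vectors would contradict (3.1). Choose $\rho\le1$ so that changing $\mu$ by at most $\rho$ changes $H(\bar X,\mu)$ by at most $\alpha$ in norm. Take $r\le1$ small enough that $X_i>0$ off $I$ and $c_j<0$ off $J$. Under (4), $\|H(X,\lambda)\|\le L$ with $L$ independent of $p$.

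*The distance.* The corrections at the boundary in (2.1–2) can only decrease $\dot D$, so
$$\dot D\le x'\nabla g(X)-\sum_J\lambda_jx'\nabla c_j(X)+\sum_J(Y_j-\mu_j/p)u_j .$$
For $j\in J$ put $q_j=x'\nabla^2c_j(\bar X)x$. Up to errors $o(|x|^2)$,
$$x'\nabla c_j(X)=c_j+\tfrac12q_j,\qquad x'\nabla g(X)=\sum_J\mu_j(c_j-\tfrac12q_j)-\nu'x+x'\nabla^2g(\bar X)x .$$
With $\psi(s)=e^s-1-s\ge0$, there is also the identity
$$(\mu_j-\lambda_j)c_j+(Y_j-\mu_j/p)u_j=-\frac{\mu_j}p\psi(pc_j)-\frac{\lambda_j}p\psi(-pc_j).$$
Therefore

$$\dot D\le-\nu'x-\sum_J\frac{\mu_j}p\psi(pc_j)+x'H\Big(\bar X,\frac{\lambda+\mu}2\Big)x+o(|x|^2).\tag{8}$$

This holds uniformly in $p$ and for every multiplier within $\rho$ of $\Gamma$, whether or not it is $\kappa$-positive.

By convexity, $(\lambda+\mu)/2$ is within $\rho$ of $\Gamma$. So by (7) the quadratic form in (8) is at most $-4\alpha|x|^2+\beta P(x)$. By (2.5),
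$$P(x)\le2\sum_{J_+}c_j^2+\frac2{p^2}\sum_{J_0}\dot Y_j^2+\sum_{I_+}x_i^2+C|x|^4 .$$
Now $\psi(s)\ge\frac13\min(s^2,|s|)$. Hence, for $r$ small and $p$ large, $\mu_j\psi(pc_j)/p\ge2\beta c_j^2$ on $J_+$ and $\beta x_i^2\le\kappa x_i/2$ on $I_+$. Decreasing $r$ to absorb the remainders, we obtain

$$\dot D\le-2\alpha|x|^2-\frac\kappa2\sum_{I_+}x_i+\frac{2\beta}{p^2}\sum_{J_0}\dot Y_j^2.\tag{9}$$

*The constraints in $J_0$.* The last term of (9) may exceed the others at a given instant. We show that it is small apart from an exact derivative. Define $w$ by
$$\dot w=-w+(L+1)v,\qquad w(t_0)=v(t_0).$$
By (2.7), $v(s)\ge e^{-L(t-s)}v(t)$ for $s\le t$. Inserting this in
$$w(t)=e^{-(t-t_0)}v(t_0)+(L+1)\int_{t_0}^te^{-(t-s)}v(s)\,ds$$
gives $w\ge v$. Consequently $|\dot w|\le(L+1)w$. Also $w\le(L+1)\sup v$.

Multiply (2.1) by the vector $d$ of (3). Since $d'\xi\ge0$, for small $r$ we get
$$\sum_{J_0}\lambda_j\le d'\dot X+C|x|.$$
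Put $S=\sum_{J_0}Y_ju_j$. By (2.4) and $|\dot c_j|\le C_1w$,

$$\sum_{J_0}\dot Y_j^2\le\dot S+C_1w\sum_{J_0}\lambda_j\le\frac d{dt}\big(S+C_1w\,d'x\big)+C_2w|x|.\tag{10}$$

Next, $pc_j\le1$ implies $|u_j|\le2p|c_j|$, and $\dot Y_j=0$ off $J$. Thus $|\dot Y|\le Cp|x|$, and (2.4) gives $v^2=\dot F+2|\dot Y|^2\le\dot F+Cp^2|x|^2$. Since $\frac d{dt}w^2\le-w^2+(L+1)^2v^2$,

$$\frac d{dt}\big(w^2-(L+1)^2F\big)\le-w^2+C_3p^2|x|^2.\tag{11}$$

Put $C_4=2\beta C_2+1$ and
$$W=D-\frac{2\beta}{p^2}\big(S+C_1w\,d'x\big)+\frac{C_4}{p^3}\Big(w^2-(L+1)^2\big(F-g(\bar X)\big)\Big).$$
Combining (9–11) with $w|x|\le w^2/p+p|x|^2$ gives
$$\dot W\le-\Big(2\alpha-\frac{2\beta C_2+C_3C_4}p\Big)|x|^2-\frac\kappa2\sum_{I_+}x_i-\frac{w^2}{p^3}.$$
This is (5) for large $p$. Since $\mu_j=0$ on $J_0$, (2.3) gives $|S|\le v\sqrt{2D}$, and (6) follows.

*Convergence.* Let $T=\infty$. By (4), $Z$ is bounded, and hence so are $v$, $w$ and $W$. By (5), $|x|^2$ and $v^2$ are integrable. Then $x\to0$ because $x$ is Lipschitz, and $v\to0$ by (2.7). It follows that $w\to0$ and $F=g-Y'\dot Y\to g(\bar X)$, so $W-D\to0$.

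Let $\mu^*$ be a limit point of $\lambda(t)$. By (1) it is a multiplier. It is also a limit point of $pY(t)$, since $\lambda-pY\to0$. Form $D$ with $\mu^*$ in place of $\mu$. Then (8) gives $\dot D\le C|x|^2$, so this $D$ has a limit, and the limit must be zero. ∎

To prove Theorem 1, take $\Gamma=\{\bar\lambda\}$ and $\bar Z=(\bar X,\bar\lambda/p)$. There is a constant $A\ge1$ such that, for $\varepsilon\le1$ and $p$ large, every state in the ball $|Z-\bar Z|\le\varepsilon/p$ satisfies

$$v\le A,\quad|\lambda-\bar\lambda|\le A\varepsilon,\quad p|c_j|\le A\varepsilon\ (j\in J),\quad pc_j\le-1\ (j\notin J).\tag{12}$$

We may decrease $\varepsilon$ so that $A\varepsilon\le\rho\le1$. If $\bar\lambda$ is relatively interior, decrease it further so that all multipliers within $A\varepsilon$ of $\bar\lambda$ are $\kappa$-positive for a common $\kappa$, and take $\mu=\bar\lambda$. Otherwise choose a relatively interior $\mu$ with $|\mu-\bar\lambda|\le\varepsilon/8$, and a corresponding $\kappa$. Put
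$$\delta=\frac{\varepsilon}{8(1+2A)},\qquad t_0=\frac{2\delta}p .$$

By (12), the solution stays within $\varepsilon/(8p)$ of $\bar Z$ up to time $t_0$. For $j\notin J$, the component $Y_j$ starts at most at $\delta/p$ and falls at a rate above $\frac12$ while positive. It is therefore zero from $t_0$ on, as long as $Z$ stays in the ball.

For large $p$, the Lemma thus applies from $t_0$ until the solution leaves the ball. On that interval (6) gives $|W-D|\le C/p^3$, and so by (5)
$$2D(t)\le\frac{\varepsilon^2}{16p^2}+\frac{4C}{p^3}\le\frac{\varepsilon^2}{4p^2}$$
for large $p$. Hence $|Z-\bar Z|\le5\varepsilon/(8p)$. The solution never leaves the ball, and by the Lemma it converges.

Finally, let $\bar\lambda$ be relatively interior. Fix $p$, and let $C_p$ denote constants that may depend on it. Put $E=|x|^2+\sum_{I_+}x_i+v^2$. For $s\ge t_0$, apply the Lemma on $[s,\infty)$ with $\mu$ the multiplier nearest to $\lambda(s)$. This is allowed because projection on $\Lambda$ is non-expansive, so that $|\mu-\bar\lambda|\le A\varepsilon$. Since $\lim W=\lim D\ge0$, (5) and (6) give
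$$\int_s^\infty E\le C_pW(s)\le C_p\big(D+v^2+|F-g(\bar X)|\big)(s).$$
By (2) and $|\lambda-pY|\le C_p|x|$, we have $D(s)\le C_pE(s)$. Moreover,
$$F-g(\bar X)=\sum_J(\mu_j-pY_j)c_j-\nu'x+O(|x|^2),$$
which is at most $C_p(D+\sum_{I_+}x_i)$ in absolute value. Therefore $\int_s^\infty E\le C_pE(s)$ for all $s\ge t_0$, and this integral decays exponentially. So does $\int_s^{s+1}v\le(\int_s^\infty E)^{1/2}$. Summing over unit intervals shows that $|Z(s)-\lim Z|$ decays exponentially. ∎

## 5. Proof of Theorem 2.

The initial speed may be exponentially large in $p$. We show in turn that the speed soon falls below a bound independent of $p$, that it stays bounded, and that it eventually stays small. All constants and all thresholds for $p$ are uniform over the initial positions allowed in the theorem. Put $\ell=\sum_j\lambda_j$.

*A bound for $\lambda$.* Let $Q$ be the intersection of the orthant with a closed ball whose interior contains $N$. Let $A\ge1$ bound $|\nabla c_j|$ and $\|\nabla^2c_j\|$ on $Q$. Put $\Delta=(b-b_0)/4$, and choose $0<\tau\le1/A$ with $\tau A^2/2\le\Delta$. Following the use of the Moreau envelope as a Lyapunov function in [19], define
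$$\Theta(X)=\min_{U\in Q}\Big\{h(U)+\frac{|U-X|^2}{2\tau}\Big\}.$$
Let $\hat X$ be a minimizer and put $z=X-\hat X$. The function $\Theta$ is Lipschitz on $Q$, and $h-\Delta\le\Theta\le h$ there. Holding $U=\hat X$ fixed shows that $\tau\dot\Theta\le z'\dot X$ along a solution.

By (b), $\Theta<h$ at every point of $N$ with $h\ge0$. By compactness there is $\sigma>0$ such that $\Theta\le h-2\sigma$ at every point of $N$ with $h\ge-\sigma$.

Call $j$ *leading* at $X\in N$ if $c_j\ge\max(h,0)-\sigma$. For a leading index, Taylor's formula and $\tau\le1/A$ give
$$h-2\sigma\ge\Theta\ge c_j(\hat X)+\frac{|z|^2}{2\tau}\ge c_j(X)-\nabla c_j(X)'z,$$
so that $\nabla c_j(X)'z\ge\sigma$. For any other index, (2.3) gives
$$\lambda_j\le pY_je^{-p\sigma}e^{p\max(h,0)}\le pY_je^{-p\sigma}\Big(1+m+\sum_k\dot Y_k\Big).$$
Multiply (2.1) by $z$ and note that $z'\xi=-\hat X'\xi\le0$. For $X\in N$ and $|Y|\le R+2$ we obtain

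$$z'\dot X+\sigma\ell\le C+\theta_p\Big(1+m+\sum_k\dot Y_k\Big),\qquad\theta_p=Cpe^{-p\sigma}.\tag{1}$$

Take $p$ so large that $\theta_p\le1$. Then, at the same states,

$$\ell\le A_1(1+v),\qquad\|H(X,\lambda)\|\le A_1(1+v),\tag{2}$$

with $A_1$ independent of $p$.

*The initial period.* As long as $X\in N$ and $|Y|\le R+1$, integration of (1) gives
$$\tau\big(\Theta(X(t))-\Theta(X(0))\big)+\sigma\int_0^t\ell\le(C+1+m)t+\theta_pm(R+1).$$
Choose $t_*>0$ independent of $p$, and then $p$ large, so that the right side is at most $2\tau\Delta$ for $t\le t_*$. Then $h\le b_0+3\Delta<b$. Also $\int_0^t\ell\le C$, since $\Theta$ is bounded on $Q$. By (2.3), $|Y|^2\le R^2+2C/p<(R+1)^2$ for large $p$.

The solution therefore exists and satisfies these bounds on all of $[0,t_*]$. Since $|\dot X|\le C(1+\ell)$ and $|\dot Y_j|\le\dot Y_j+2$, we have $\int_0^{t_*}v\le C$. Hence there is $t_1\le t_*$ with $v(t_1)\le B_0$, where $B_0$ is independent of $p$.

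*The speed stays bounded.* Let $B>B_0+1$ be a constant to be fixed below. Put $L=A_1(1+B)$ and $G=\max_Ng-\min_Ng$. Let $[t_1,T)$ be the largest interval of this form on which $X\in N$, $|Y|\le R+2$ and $v\le B$. On it, $\ell\le L$ and $\|H\|\le L$. By (2.3), $\dot Y_j\le-\frac12$ whenever $Y_j\ge2L/p$, so

$$Y_j(t)\le\max\{Y_j(t_1)-\tfrac12(t-t_1),\ 2L/p\}.\tag{3}$$

Let $t_1\le s\le t\le s+1$ with $t<T$. In (2.6) use $\dot X'H\dot X\le L|\dot X|^2=L(\dot g-\sum\lambda_j\dot c_j)$ and $2L|\dot c_j|\le p\dot c_j^2+L^2/p$. The result is

$$v(t)^2+p\int_s^t\sum_j\lambda_j\dot c_j^2\le v(s)^2+2LG+L^3/p.\tag{4}$$

By the Cauchy–Schwarz inequality, $2\int_s^t\sum\lambda_j|\dot c_j|\le C_Bp^{-1/2}$, where $C_B$ depends on $B$ but not on $p$. Adding the first two identities of (2.4), the second summed over $j$, now gives

$$\int_s^tv^2\le\big[g+Y'\dot Y\big]_s^t+C_Bp^{-1/2}.\tag{5}$$

For large $p$, every unit interval in $[t_1,T)$ therefore contains a time $s$ with $v(s)^2\le G+2(R+2)B+1$. Apply (4) from such a time, or from $t_1$ if $t\le t_1+1$. For large $p$ we obtain
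$$v(t)^2\le B_0^2+G+2(R+2)B+2A_1(1+B)G+2\qquad(t_1\le t<T).$$
The right side is of the first degree in $B$. Fix $B$ so that it is at most $(B-1)^2$.

For large $p$ we also have $h\le B/p<b$ by (2.5), and $|Y|\le R+\frac32$ by (3). By (2.7), the speed cannot jump upward. So a finite $T$ could not be maximal, and $T=\infty$.

After time $t_2=t_1+2(R+1)$, (3) gives $Y_j\le2L/p$. Put $g_k=g(X(t_2+k))$ and $V_k=\int_{t_2+k}^{t_2+k+1}v^2$. Then (5) becomes

$$V_k\le g_{k+1}-g_k+\eta_p\quad(k=0,1,\dots),\qquad\eta_p=O(p^{-1/2}).\tag{6}$$

*The speed becomes small.* By (4.1) and compactness, a state with $X\in N$, $\ell\le L$ and $v$ sufficiently small has $X$ as close as we please to a Kuhn–Tucker point, uniformly in $p$.

Let $\omega>0$ be less than a third of every gap between distinct values of $g$ at Kuhn–Tucker points. Call the closed interval of radius $\omega$ about such a value a *band*. If $V_k\le\theta$, then $v\le\sqrt\theta$ at some time of the $k$th interval, and $X$ moves by at most $\sqrt\theta$ during it. So there is $\theta\in(0,\omega)$, independent of $p$, such that $V_k\le\theta$ forces $g_k$ into a band. Take $p$ so large that $\eta_p\le\theta/2$. By (6),
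$$g_{k+1}\ge g_k-\theta/2\ \text{ always},\qquad g_{k+1}\ge g_k+\theta/2\ \text{ if }g_k\text{ is in no band}.$$

Since $g_k$ is bounded, some band is visited infinitely often. Let $g^*$ be the center of the highest such band. Once visits to higher bands have ceased, $g_k\le g^*+\omega$, for otherwise $g_k$ would increase without bound. After a visit to the band of $g^*$, induction gives $g_k\ge g^*-2\omega$, because $[g^*-2\omega,g^*-\omega)$ meets no band.

Thus eventually $V_k\le4\omega$, and by (2.7) eventually $v^2\le8\omega e^{2L}$. Here $L$ is independent of $\omega$ and $p$. Since the Kuhn–Tucker points are finite in number and $X(t)$ is continuous, we have proved:

(7) *For each small $r>0$ and all sufficiently large $p$, every solution under consideration eventually satisfies $v\le r$ and $|X-\bar X|\le r$ for a single Kuhn–Tucker point $\bar X$.*

*Convergence.* There are only finitely many possible $\bar X$, so the remaining conditions on $r$ and $p$ can be imposed for all of them at once. For small $r$, (2.5) shows that $Y_j=0$ off $J$ and that $pc_j\le1$ for all $j$. By (4.2), $\operatorname{dist}(\lambda,\Lambda)\le Cr$.

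Suppose first that all multipliers at $\bar X$ satisfy (3.1). The set $\Lambda$ is compact. This is trivial if $J$ is empty, and otherwise the vector $d$ of (b) gives $\sum_J\mu_j|a_j'd|\le-\nabla g(\bar X)'d$. For small $r$ and large $p$, the Lemma applies with $\Gamma=\Lambda$ and a fixed relatively interior $\mu$. It gives the required convergence.

Suppose instead that $\bar X$ is regular, with multiplier $\mu$. For small $r$, we have $\lambda_j\ge\mu_j/2$ on $J$ and $F_{X_i}<-r$ on $I$. Since $v\le r$, the latter forces $X_i=0$ on $I$.

We borrow the least-squares multiplier of Fletcher [20]. Let $\hat\lambda(X)$ be the least-squares solution of
$$\sum_J\hat\lambda_j\,\partial c_j/\partial X_i=\partial g/\partial X_i\qquad(i\notin I).$$
By regularity it is continuously differentiable near $\bar X$, and (2.1) gives $|\lambda_j-\hat\lambda_j|\le C|\dot X|$ on $J$. By (2.4),

$$|\dot Y|^2=\frac d{dt}\sum_J(Y_ju_j-\hat\lambda_jc_j)-\sum_J(\lambda_j-\hat\lambda_j)\dot c_j+\sum_Jc_j\frac{d\hat\lambda_j}{dt}.\tag{8}$$

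By (2.5), the last sum is at most $C|\dot X||\dot Y|/p$.

Let $P_1,P_2,P_3$ be the integrals of $|\dot X|^2$, $|\dot Y|^2$ and $\sum_J\dot c_j^2$, taken from a time after which (7) holds up to time $t$. From (2.4), (2.6) and (8), respectively,
$$P_1\le M+P_2,\qquad P_3\le M+\frac CpP_1,\qquad P_2\le M+\tfrac14P_1+CP_3+\frac Cp(P_1+P_2),$$
where $M$ is independent of $t$. For large $p$ these inequalities bound $P_1+P_2$ independently of $t$. Hence $v\to0$ by (2.7). By (4.1), the only possible limit point of $(X,\lambda)$ is $(\bar X,\mu)$. Therefore $Z(t)\to(\bar X,\mu/p)$. ∎

## 6. Remarks on the Hypotheses of the Theorems.

*There may be no saddle point.* Take $n=m=2$, $x=X-(1,1)'$, and
$$g=-\tfrac12(x_1^2+4x_1x_2+x_2^2),\qquad f_1=e^{x_1},\qquad f_2=e^{x_2}.$$
The feasible set is the unit square. Both components of $\nabla g$ are positive on it except at $\bar X=(1,1)'$, where they vanish. So $\bar X$ is the only Kuhn–Tucker point, and its only multiplier is $0$. Condition (3.1) holds, since $K=\{x\le0\}$.

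A local saddle point would be a rest point, and hence equal to $(\bar X,0)$. But $F(X,0)=s^2$ at $x=(s,-s)'$. Thus there is no local saddle point for any $p$. At the same states $\dot D=2s^2$, so the distance to the rest point can increase arbitrarily near it.

Nevertheless, Theorem 1 gives local exponential convergence for large $p$. The hypotheses of Theorem 2 hold for every $b$, so any prescribed bounded set of initial positions is attracted to $(\bar X,0)$ once $p$ is large enough.

*The hypotheses of [1].* If they hold for the function (1.2) at some exponent, the corresponding multiplier satisfies (3.1), and strict complementarity places it in the relative interior of $\Lambda$. Both parts of Theorem 1 then apply. Theorem 1 also allows unbounded multiplier sets, as arise when an equation is written as two inequalities. Our theorems make no assertion about small exponents, or about functions linear in $Y$ other than (1.2).

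*Conditions (a) and (b).* Suppose the $f_j$ are convex, the feasible set is bounded, and some $X^0\ge0$ has $f_j(X^0)<1$ for all $j$. Then (a) and (b) hold for every $b$, with $d=X^0-X$. In this case Theorem 2 covers any bounded set of initial positions, for any $g$ satisfying (c).

*Condition (c).* This condition is generic, by a standard application of Sard's theorem. Replace $g$ by $g+q'X$ and $c_j$ by $c_j-e_j$, with parameters $q\in\mathbb R^n$ and $e\in\mathbb R^m$. For given $I$ and $J$, the Kuhn–Tucker equations say that a $C^1$ map of $((X_i)_{i\notin I},(\mu_j)_{j\in J})$, between spaces of equal dimension, takes the value $((q_i)_{i\notin I},(e_j)_{j\in J})$.

For almost all parameters the Jacobian is nonsingular at every solution. This gives the required linear independence and isolates the solutions. An additional equation $\mu_j=0$ or $\nu_i=0$ confines the parameters involved to a $C^1$ image of a space of lower dimension, which is a null set. Kuhn–Tucker points near a regular one have the same $I$ and $J$. So, for almost all parameters, every Kuhn–Tucker point is regular and isolated.

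If the perturbed problem satisfies (a) and (b), its multipliers are locally bounded. Its Kuhn–Tucker points then form a compact set, which is therefore finite.

*The limit.* Every Kuhn–Tucker point yields a rest point, so the limit in Theorem 2 need not be a maximum. It is the solution of (1.1) when there is only one Kuhn–Tucker point. The thresholds $p_0$ are obtained partly by compactness and are not explicit.

## 7. Economic Interpretation.

In the model of [1], $X$ lists activity levels, $f_j-1$ is the excess demand for commodity $j$, and $\lambda_j/f_j$ is its price. Each manager responds to the marginal profit of one activity, and each price responds to one market. Since the process has not been altered, these informational requirements are unchanged.

Theorem 1 admits a commodity that is exactly used up at the optimum and yet has price zero. The exponent supplies no curvature at the optimum for such a commodity, because its term in $F$ is multiplied by zero. The optimal plan may then fail to maximize $F$ at the equilibrium value of $Y$, as in Section 6. Stability comes from the speed with which the price reacts to a shortage, which inequality (4.10) measures.

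Theorem 2 admits increasing returns and an initial plan that is far from equilibrium and infeasible. Condition (b) says that the worst shortages can always be relieved together by a small change of plan. Under (a)–(c), with a sufficiently large exponent, activities and prices settle at values satisfying all the marginal conditions for an optimum.
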